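# When Does Rank Buy Error Order? A Polynomial Dichotomy for Repairing Model Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

The best local repair of a nondegenerate two-layer GELU merge has error of first, second or third order, or is exact. Adapter rank beyond that of the summed update does not change the order. We determine how far this behavior extends, for fixed hidden biases, nonzero readouts and pairwise nonparallel input weights.

The same four regimes hold for every non-polynomial real-analytic activation. For every polynomial activation of degree at least two, the dependence on rank is arbitrary. With the readout rank unrestricted, any eventually constant nondecreasing sequence in $\{2,3,\dots,\infty\}$ occurs as the optimal orders at first-layer ranks $1,2,\dots$. Each task changes a single weight, and the base has an injective Jacobian. Among such bases, for a fixed polynomial, the largest finite order at width $m$ lies between $2^{\Omega(m)}$ and $2^{O(m^2)}$.

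Locality is also essential. Consider a non-polynomial activation, a common generic bias, and exactly additive tasks of summed first-layer rank $r$. Bounded but distant repairs with first-layer rank $n<r$ and unrestricted readout have order at most $\lfloor r/(r-n)\rfloor$, and suitable tasks attain this bound.

## 1 Introduction

Adding two task vectors (Ilharco et al., 2023) adds their effects on a network's function only to first order. For a base $\theta_0$ and task directions $a,b$, the functional sum is

$$g_\varepsilon=f_{\theta_0+\varepsilon a}+f_{\theta_0+\varepsilon b}-f_{\theta_0}.$$

A repair is a parameter whose function approximates $g_\varepsilon$. If it is to be stored as an adapter (Hu et al., 2022), its difference from $\theta_0$ must have small rank.

Anonymous (2027) classifies the local repairs of two-layer GELU networks and reaches two conclusions. No finite error order exceeds three, and the order stops improving once the rank budget contains the summed update. That paper leaves other activations open, apart from one example in its Appendix J. There the activation is $1+z^2$, and beating second order requires full rank. The example does not exhibit a finite order above three or say which dependences on rank are possible.

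We show that the dividing line among non-affine analytic activations is whether the activation is a polynomial. Non-polynomial activations behave like GELU. For polynomials, the equations defining the best repair can carry out any sequence of multiplications. For instance, there is a merge of two single-weight updates whose optimal errors at first-layer ranks one to four are $\Theta(\varepsilon^5)$, $\Theta(\varepsilon^5)$, $\Theta(\varepsilon^{1000})$ and zero. We then show that both conclusions fail for GELU itself once the repair may move far enough to permute neurons with equal biases.

**Relation to existing approaches.** The repair problem, the conditions $\mathsf S_2,\mathsf S_\infty$, the row-scaling repair and the local lower-bound argument come from Anonymous (2027). Our positive theorem supplies a new independence lemma for that argument. The lemma combines a standard differentiation device for ridge functions (Buhmann and Pinkus, 1999) with a comparison of Taylor coefficients, as also used by Mijoski and Karbevski (2026). Non-polynomiality is the familiar criterion for universal approximation (Leshno et al., 1993), but here it is what limits accuracy. Kim and Wang (2026) learn nonlinear merge corrections, and Zeng and Lee (2024) bound the adapter rank needed to represent a target. Neither classifies optimal error orders.

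Shallow polynomial networks are tensor decompositions (Kileel et al., 2019). Adjoining rank-one slices to free selected entries is a standard step in tensor-rank reductions (Håstad, 1990; Shitov, 2016). Repeated squaring is the classical source of large Łojasiewicz exponents (Ji et al., 1992). Our construction adapts both ideas under two further requirements: the Jacobian must stay injective, and the target must be a merge. Neuron permutations are commonly used to align models (Ainsworth et al., 2023). We use them as function-preserving adapters, exploiting the fact that a rank-$n$ matrix has tangent directions of rank $2n$, as in Wang et al. (2024).

## 2 Setting and the activation dichotomy

Let

$$f_{W,V}(x)=\sum_{i=1}^m v_i\,\sigma(z_i),\qquad z_i=w_i^\top x+\beta_i,$$

with $W\in\mathbb R^{m\times d}$, $V\in\mathbb R^{k\times m}$ and fixed biases. The base is $\theta_0=(W,V)$, and the tasks are $a=(P,Q)$ and $b=(R,S)$. We write $p_i,r_i$ for the rows of $P,R$ and $q_i,s_i$ for the columns of $Q,S$.

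**Assumption 1.** The activation is real analytic on $\mathbb R$. All $v_i$ and $w_i$ are nonzero, and no two $w_i$ are parallel. The support of the input law $\mu$ has nonempty interior, and $\theta\mapsto f_\theta$ is $C^4$ into $\mathcal H=L^2(\mu;\mathbb R^k)$.

The last requirement is automatic when $\mu$ has compact support. Put $J=Df_{\theta_0}$.

Let $E_{R_W,R_V}(\varepsilon)$ be the minimum of $\|f_{W',V'}-g_\varepsilon\|_{\mathcal H}$ over a sufficiently small fixed closed Frobenius ball around $\theta_0$, subject to

$$\operatorname{rank}(W'-W)\le R_W,\qquad \operatorname{rank}(V'-V)\le R_V.$$

Write $E_n=E_{n,\infty}$ and $E_{\rm full}=E_{\infty,\infty}$. An error has *order* $K$ if it is $\Theta(\varepsilon^K)$ as $\varepsilon\downarrow0$. It has order $\infty$ if it vanishes for all small $\varepsilon$. Implied constants may depend on the instance.

Condition $\mathsf S_2$ requires two things at every neuron. If $p_i\ne0$, then $r_i=0$ and $s_i\in\mathbb Rv_i$. If $r_i\neq0$, then $p_i=0$ and $q_i\in\mathbb Rv_i$. Condition $\mathsf S_\infty$ is the same with $\mathbb Rv_i$ replaced by $\{0\}$. Under $\mathsf S_\infty$, the identity $f_{\theta_0+\varepsilon(a+b)}=g_\varepsilon$ holds term by term.

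**Theorem 1 (Four regimes for non-polynomial activations).** *Suppose Assumption 1 holds and $\sigma$ is not a polynomial. If $R_W<\operatorname{rank}(P+R)$ or $R_V<\operatorname{rank}(Q+S)$, then $E_{R_W,R_V}$ has order $1$. Otherwise its order is $2$ if $\mathsf S_2$ fails, $3$ if $\mathsf S_2$ holds and $\mathsf S_\infty$ fails, and $\infty$ if $\mathsf S_\infty$ holds.*

**Theorem 2 (Every rank profile for polynomial activations).** *Let $\sigma$ be any polynomial of degree $D\ge2$. Let $2\le K_1\le\dots\le K_L$ be integers, except that $K_L$ may be $\infty$. There are dimensions $d,k$, a base and two tasks with the following properties.*

1. *The weights satisfy Assumption 1, and $J$ is injective.*
2. *Task $a$ changes one entry of $W$, and task $b$ changes one entry of $V$.*
3. *The width is at most $CD^2\bigl(1+\sum_{K_n<\infty}\log K_n\bigr)$, where $C$ is an absolute constant.*
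4. *For every input law satisfying Assumption 1 and every $n\ge1$, the error $E_n$ has order exactly $K_{\min(n,L)}$.*

**Proposition 3 (No other profiles).** *Suppose Assumption 1 holds, $\sigma$ is a polynomial of degree $D\ge2$, and $J$ is injective. Then every $E_n$ has an order in $\{1,2,\dots,\infty\}$. These orders are nondecreasing in $n$, eventually constant, and at least $2$ for $n\ge\operatorname{rank}(P+R)$. Every finite order is at most $(m+D)(D+1)^{6m^2}$.*

Appendix B proves Proposition 3. Together with Theorem 2, it identifies all rank profiles for injective $J$ and $\operatorname{rank}(P+R)=1$. Taking $L=1$ gives the exponential lower bound in Table 1.

**Table 1.** Local orders for $\operatorname{rank}(P+R)=1$, injective $J$ and unrestricted readout, under Assumption 1.

| Activation | Orders of $E_1,E_2,\dots$ | Largest finite order at width $\le m$ |
|---|---|---|
| Non-polynomial | Constant, equal to $2$, $3$ or $\infty$ | $3$ |
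| Fixed polynomial of degree $\ge2$ | Any eventually constant nondecreasing sequence in $\{2,\dots,\infty\}$ | Between $2^{\Omega(m)}$ and $2^{O(m^2)}$ |

## 3 Why non-polynomial activations stop at third order

### 3.1 One path determines every rank budget

Write $\operatorname{sv}_j$ for the $j$th largest singular value, taken to be zero beyond the size of the matrix.

**Lemma 4.** *Let $J$ be injective. Let $\theta_\varepsilon=(W_\varepsilon,V_\varepsilon)=\theta_0+O(\varepsilon)$ have residual $\rho_\varepsilon=f_{\theta_\varepsilon}-g_\varepsilon$.*

*(i) If $\rho_\varepsilon=\varepsilon^Kh+O(\varepsilon^{K+1})$ with $K\geq1$ and $h\notin\operatorname{range}J$, then $E_{\rm full}\asymp\varepsilon^K$.*

*(ii) If $\|\rho_\varepsilon\|=O(E_{\rm full}(\varepsilon))$, then*

$$E_{R_W,R_V}\asymp\|\rho_\varepsilon\|+\operatorname{sv}_{R_W+1}(W_\varepsilon-W)+\operatorname{sv}_{R_V+1}(V_\varepsilon-V).\tag{1}$$

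*Proof.* Since $J$ is injective and $Df$ is continuous, on a small ball we have

$$\|f_\theta-f_{\theta'}\|\asymp\|\theta-\theta'\|.\tag{2}$$

In (i), a minimizer $\theta'$ has error $O(\varepsilon^K)$, so (2) gives $\theta'-\theta_\varepsilon=O(\varepsilon^K)$. Its residual is therefore $\varepsilon^Kh+J(\theta'-\theta_\varepsilon)+O(\varepsilon^{K+1})$. The distance from $h$ to the finite-dimensional range of $J$ is positive, which proves (i).

For the upper bound in (ii), truncate the singular value decompositions of both updates. The result stays in the ball, and (2) applies. For the lower bound, let a feasible $\theta'$ have error $e\ge E_{\rm full}$. Then $\|\rho_\varepsilon\|=O(e)$, and (2) gives $\|\theta'-\theta_\varepsilon\|=O(e)$. Both singular values in (1) are at most this distance. □

### 3.2 The structural ingredient

With the biases fixed, the polynomial coefficients of the derivative features are homogeneous. This lets us dispense with the Gaussian tails used for GELU.

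**Lemma 5.** *Under the hypotheses of Theorem 1, suppose that*

$$\sum_i\bigl[A_i(x)\sigma''(z_i)+B_i(x)\sigma'(z_i)+c_i\sigma(z_i)\bigr]=0\quad\text{in }L^2(\mu),$$

*where each $A_i$ is a quadratic form, $B_i$ a linear form and $c_i$ a constant. Then all of them are zero.*

*Proof.* By analyticity the identity holds on $\mathbb R^d$. Call its summands $F_i$ and fix $i$. For each $j\ne i$, choose $u_j$ with $w_j^\top u_j=0$ and $w_i^\top u_j=1$. Since $\partial_{u_j}^3F_j=0$, we get $\bigl(\prod_{j\ne i}\partial_{u_j}^3\bigr)F_i=0$.

Every derivative $G$ of $F_i$, including $F_i$ itself, is a polynomial on the hyperplane $w_i^\top x=0$. If $w_i^\top u=1$, then

$$G(x)=G\bigl(x-(w_i^\top x)u\bigr)+\int_0^{w_i^\top x}\partial_uG(x-su)\,ds.$$

Hence $G$ is a polynomial whenever $\partial_uG$ is. Removing the derivatives one at a time shows that $F_i$ is a polynomial.

Write $\sigma(\beta_i+t)=\sum_n\alpha_nt^n$. For any $u$ with $w_i^\top u=1$, the coefficient of $t^n$ in $F_i(tu)$ is

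$$\alpha_n\bigl[A_i(u)\,n(n-1)+B_i(u)\,n+c_i\bigr].$$

It vanishes for all large $n$, while infinitely many $\alpha_n$ are nonzero. Thus $A_i(u)=B_i(u)=c_i=0$. Homogeneity gives $A_i=B_i=0$. □

*Proof of Theorem 1.* We apply Lemma 5 in each output coordinate. First,

$$J(\dot W,\dot V)=\sum_i\bigl[v_i(\dot w_i^\top x)\sigma'(z_i)+\dot v_i\sigma(z_i)\bigr],$$

so $J$ is injective. The direct sum $\theta_0+\varepsilon(a+b)$ has residual $\varepsilon^2h+O(\varepsilon^3)$, where

$$h=\sum_i\bigl[v_i(p_i^\top x)(r_i^\top x)\sigma''(z_i)+(q_ir_i^\top x+s_ip_i^\top x)\sigma'(z_i)\bigr].$$

If $h=J(\dot W,\dot V)$, then for each $i$ one of $p_i,r_i$ is zero and $q_ir_i^\top+s_ip_i^\top=v_i\dot w_i^\top$. These conditions imply $\mathsf S_2$. So if $\mathsf S_2$ fails, Lemma 4(i) applies with $K=2$.

Under $\mathsf S_2$, define $\gamma_i$ by $s_i=\gamma_iv_i$ if $p_i\ne0$, by $q_i=\gamma_iv_i$ if $r_i\ne0$, and as zero otherwise. Consider the path

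$$W_\varepsilon=W+\varepsilon\bigl(I-\varepsilon\operatorname{diag}(\gamma_i)\bigr)(P+R),\qquad V_\varepsilon=V+\varepsilon(Q+S).$$

By Taylor expansion, a neuron with $p_i\neq0$ contributes

$$-\varepsilon^3\gamma_i\Bigl[(q_i+\gamma_iv_i)(p_i^\top x)\sigma'(z_i)+\tfrac12v_i(p_i^\top x)^2\sigma''(z_i)\Bigr]+O(\varepsilon^4)$$

to the residual. The case $r_i\ne0$ is symmetric, and the other neurons contribute nothing. If $\mathsf S_\infty$ fails, some $\gamma_i$ is nonzero. Its $\sigma''$ term puts the cubic coefficient outside the range of $J$, so Lemma 4(i) applies with $K=3$. If $\mathsf S_\infty$ holds, the residual is zero.

On each of these paths, the updates have the same ranks as $P+R$ and $Q+S$, and their nonzero singular values are $\Theta(\varepsilon)$. Equation (1) now gives every case. □

## 4 Why polynomial activations allow every profile

### 4.1 Networks as moments

Give every neuron the same bias $\beta$. The Taylor coefficient of $x^\alpha$ in $f_\theta$ is

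$$\frac{\sigma^{(|\alpha|)}(\beta)}{\alpha!}\sum_iv_iw_i^\alpha.\tag{3}$$

Choose $\beta$ so that $\sigma(\beta),\dots,\sigma^{(D)}(\beta)$ are nonzero. Let $\mathcal P$ be the space of polynomials of degree at most $D$ in the weight variable $w$. We call its elements *tests*. By (3), we may identify $f_\theta$ with the linear map $F\mapsto\sum_iv_iF(w_i)$ on $\mathcal P$. Under this identification,

$$J(\dot W,\dot V)(F)=\sum_i\bigl[\dot v_iF(w_i)+v_i\,\nabla F(w_i)^\top\dot w_i\bigr].\tag{4}$$

These maps form a finite-dimensional space, so error orders do not depend on $\mu$.

Translating all input weights by one vector acts invertibly on $\mathcal P$ and leaves all updates unchanged. If $d\ge2$ and the weights are distinct, any translation vector outside finitely many lines makes them nonzero and pairwise nonparallel. Injectivity of $J$ forces distinct weights and nonzero readouts. For property 1 of Theorem 2, it therefore suffices to make $J$ injective.

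### 4.2 Discarding tests while keeping the Jacobian injective

We will build a small *core* network whose repair behaves as required on a subspace $\mathcal F$ of tests. Additional neurons then absorb the residual on all other tests. Write $J^{\mathcal F}$ for (4) with $F$ restricted to $\mathcal F$.

**Lemma 6 (Masking).** *Consider a core base with affinely independent input weights and nonzero readouts, together with two tasks. Let $\varphi_1,\dots,\varphi_M$ be linearly independent functionals on its tests. Suppose each is a linear combination of at most five evaluations at points outside the affine hull of the input weights. Let $\mathcal F$ be their common kernel, and suppose $J^{\mathcal F}$ is injective.*

*One can add input coordinates, output coordinates and at most $14DM$ neurons, all untouched by the tasks, so that the enlarged base has injective $J$. Moreover, every analytic core path through the base lifts to a path $\theta_0+O(\varepsilon)$ with the same first-layer update, padded by zeros, such that:*

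*(a) if the core residual vanishes on $\mathcal F$, the lifted residual is zero;*

*(b) if the core residual on $\mathcal F$ is $\varepsilon^K\Lambda+O(\varepsilon^{K+1})$ with $\Lambda\notin\operatorname{range}J^{\mathcal F}$, the lifted residual is $\varepsilon^Kh+O(\varepsilon^{K+1})$ with $h\notin\operatorname{range}J$.*

**Proof mechanism.** For each functional, we pass a polynomial curve through its evaluation points and into fresh coordinates. We place just enough neurons on the curve for their readouts to reproduce that functional. Quadratic equations of the curve prevent the new neurons from leaving it and the core neurons from entering its coordinates. One further test prevents motion along the curve. Appendix A gives the full proof.

### 4.3 A repair that multiplies

The core weight space has a coordinate $\xi_i$ for each core neuron, and $L$ further coordinates $y_1,\dots,y_L$. Put $y=y_1+\dots+y_L$. The base weight $w_i$ is the unit vector of the coordinate $\xi_i$.

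Along our path, neuron $i$ moves to $w_i+t_i(\varepsilon)u_i$, where $u_i$ is the unit vector of one of the $y_l$. This coordinate is $y_1$ unless stated otherwise. We call $w_i+\mathbb Ru_i$ the *line* of neuron $i$.

Each neuron has a type, A, B or C. Define two quadratic tests

$$F_1=y\sum_{i\text{ of type A or C}}\xi_i,\qquad F_2=y^2+y\sum_{i\text{ of type B or C}}\xi_i.$$

At $w_i+tu_i$, the pair $(F_1,F_2)$ equals

$$(t,\ t^2)\ \text{ for type A},\qquad(0,\ t+t^2)\ \text{ for type B},\qquad(t,\ t+t^2)\ \text{ for type C}.\tag{5}$$

Let $\mathcal F$ be spanned by $F_1$, $F_2$, the $\xi_i$, and the tests that vanish on all the lines.

The core is assembled from the steps in Table 2. Each step appends one output, that is, one row of $V$. We write this row as a formal combination of neurons $[i]$. The arguments $i,i'$ are existing neurons of type A other than $o$, and they may coincide.

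**Table 2.** Steps of the construction.

| Step | New neurons | New row of $V$ | Displacements |
|---|---|---|---|
| Start | $o$ (A) | $[o]$ | $t_o=\varepsilon$ |
| Source | $c$ (A), $z$ (B) | $-[c]-[z]$ | $t_c=\varepsilon^2$, $\ t_z+t_z^2=\varepsilon^3-\varepsilon^4$ |
| Multiply$(i,i')$ | $c$ (A), $z$ (B) | $[i]+[i']-[c]+2[z]$ | $t_c=t_i+t_{i'}$, $\ t_z+t_z^2=t_it_{i'}$ |
| Convert$(z)$ | $j$ (A), $j'$ (C) | $[z]+[j]-[j']$ | $t_j=t_{j'}=t_z+t_z^2$ |
| Copy$(i,l)$ | $j$ (A), moving along $y_l$ | $[j]-[i]$ | $t_j=t_i$ |
| Stop$(i)$ | none | $[i]$ | none |

In each case $t_z$ is the analytic solution that vanishes at $\varepsilon=0$. We begin with Start and Source, each used once. Every Source or Multiply step is followed immediately by Convert$(z)$ and then by Copy$(j,1)$.

The only nonzero entry of task $a$ is a $1$ in the $y_1$ coordinate of $w_o$. The only nonzero entry of task $b$ is a $1$ in the Source coordinate of $v_o$.

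The opening steps give type A neurons with displacements of orders $2$ and $3$, and multiplication adds orders. Binary powering reaches any even order, and one more product with the order-three neuron reaches any odd order at least five. So order $K\ge2$ costs $O(\log K)$ steps.

For every finite $K_n$, build a type A neuron $i_n$ whose displacement has order $K_n$. Apply Copy$(i_n,n+1)$ for each $n<L$. If $K_L<\infty$, finish with Stop$(i_L)$. The core has $m_0=O\bigl(1+\sum_{K_n<\infty}\log K_n\bigr)$ neurons.

**Lemma 7.** *The map $J^{\mathcal F}$ is injective. Consider the path with the displacements of Table 2 and readout $V+\varepsilon S$. Its residual on $\mathcal F$ is zero if $K_L=\infty$. Otherwise it is $\varepsilon^{K_L}\Lambda+O(\varepsilon^{K_L+1})$ with $\Lambda\notin\operatorname{range}J^{\mathcal F}$.*

*Proof.* All input weights occurring in the path or in $g_\varepsilon$ lie on the lines. Tests vanishing on the lines therefore have zero residual. On $\xi_i$, both the path and the target give $v_i+\varepsilon s_i$. On $F_l$, for $l=1,2$, the residual is

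$$\sum_{i\ne o}v_iF_l(w_i+t_iu_i)+\varepsilon^{l+1}s_o.$$

By (5), its Source coordinates are $\varepsilon^2-t_c$ and $\varepsilon^3-t_c^2-(t_z+t_z^2)$. Its Multiply coordinates are $t_i+t_{i'}-t_c$ and $t_i^2+t_{i'}^2-t_c^2+2(t_z+t_z^2)$. Its Convert coordinates are $t_j-t_{j'}$ and $(t_z+t_z^2)+t_j^2-t_{j'}-t_{j'}^2$. All of these vanish by Table 2, as do the Start and Copy coordinates. Only the Stop output remains, where the two residuals are $t_{i_L}$ and $t_{i_L}^2$. This gives the stated expansion, with $\Lambda\ne0$.

Now suppose that $J^{\mathcal F}(\dot W,\dot V)$ vanishes on all the spanning tests, except possibly on $F_1,F_2$ in the Stop output. We show that $(\dot W,\dot V)=0$. This proves both injectivity and $\Lambda\notin\operatorname{range}J^{\mathcal F}$.

No two core readouts are parallel. Indeed, the first nonzero entry of $v_i$ lies in the output that created $i$. When a step creates two neurons, exactly one of them occurs in the next output.

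For $i\ne j$, the test $\xi_i\xi_j$ vanishes on the lines and gives

$$v_i\,\xi_j(\dot w_i)+v_j\,\xi_i(\dot w_j)=0.$$

Hence $\xi_j(\dot w_i)=0$. The test $\xi_i(\xi_i-1)$ then gives $\xi_i(\dot w_i)=0$. If $y_l$ is not the direction of neuron $i$, the test $\xi_iy_l$ gives $y_l(\dot w_i)=0$. Thus $\dot w_i=\dot t_iu_i$ for a scalar $\dot t_i$, and the test $\xi_i$ gives $\dot v_i=0$.

Finally, the curves in (5) have tangents $(1,0)$, $(0,1)$ and $(1,1)$ at zero. The neurons created in any one step have linearly independent tangents. Reading the equations for $F_1,F_2$ in the order of construction therefore gives $\dot t_i=0$ for all $i$, without using the Stop output. □

*Proof of Theorem 2.* We first describe $\mathcal F$ by short functionals. Take the points $w_i+\tau u_i$ for $\tau=1,\dots,D+1$. They have $y\ne0$, so they lie outside the affine hull of the core weights. A test belongs to $\mathcal F$ exactly when its values at these points agree with those of a linear combination of the $\xi_i$, $F_1$ and $F_2$.

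Write $\delta_\zeta$ for evaluation at $\zeta$. The combinations of our evaluations that annihilate all $\xi_i$ are spanned by the $Dm_0$ differences $\delta_{w_i+\tau u_i}-\delta_{w_i+u_i}$ with $\tau\ge2$. For $i=o$ and $\tau=2,3$, these differences take the independent values $(1,3)$ and $(2,8)$ on $(F_1,F_2)$. Subtract a combination of those two from each difference so that it also annihilates $F_1$ and $F_2$. The resulting functionals involve at most five points each and have common kernel $\mathcal F$.

Keep a maximal linearly independent subfamily and apply Lemma 6. The enlarged network has injective $J$ and width at most $(1+14D^2)m_0$. After the translation of Section 4.1, properties 1–3 hold.

By Lemmas 6, 7 and 4(i), the lifted residual and $E_{\rm full}$ both have order $K_L$. The nonzero columns of $W_\varepsilon-W$ are those of $y_1,\dots,y_L$. They have disjoint supports, so their norms are the nonzero singular values. Their orders are $1,K_1,\dots,K_{L-1}$. Equation (1) shows that $E_n$ has order $\min(K_n,K_L)=K_n$ for $1\le n<L$, and order $K_L$ for $n\ge L$. □

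## 5 Distant repairs have a different rank budget

Suppose all biases are equal, so that permuting neurons preserves the function. Define $\widehat E_n$ like $E_n$, but over any fixed closed ball whose interior contains all permutations of $\theta_0$. Ranks are still measured from the original $W$.

**Theorem 8 (Sharp trade-off for distant repairs).** *Suppose Assumption 1 holds and $\sigma$ is not a polynomial. Let all biases equal a number $\beta$ with $\sigma^{(j)}(\beta)\ne0$ for every $j\ge0$. Fix $0\le n<r$ and put $K=\lfloor r/(r-n)\rfloor$.*

*(i) If the tasks satisfy $\mathsf S_\infty$ and $\operatorname{rank}(P+R)=r$, then $\widehat E_n=\Omega(\varepsilon^K)$.*

*(ii) For every such base with $\operatorname{rank}W\ge r$, there are tasks as in (i) with $\widehat E_n=\Theta(\varepsilon^K)$.*

The condition on $\beta$ excludes only countably many values. For all these tasks the local error $E_n$ has order one. Distant repairs can instead reach second order with half the summed rank, and order $r$ with rank $r-1$. Below half the summed rank, they remain first order.

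*Proof.* Suppose $f_{\theta'}=f_{\theta_0}$. By (3), the measures $\sum_iv_i'\delta_{w_i'}$ and $\sum_iv_i\delta_{w_i}$ have the same moments of every degree. They are finitely supported, so they are equal. The second has $m$ distinct atoms, so $\theta'$ is a permutation of $\theta_0$.

The base is feasible, so $\widehat E_n\to0$. By compactness, minimizers approach the finite set of permuted bases. Put $U=P+R$. Near each permuted base, (2) holds and the permuted direct sum represents $g_\varepsilon$ exactly. Hence, for some $c>0$ and all small $\varepsilon$,

$$\widehat E_n(\varepsilon)\ge c\min_\Pi\operatorname{sv}_{n+1}\bigl(\Pi(W+\varepsilon U)-W\bigr),$$

where $\Pi$ ranges over permutation matrices.

For a matrix analytic in $\varepsilon$, the product of the first $j$ singular values is comparable to the largest absolute $j\times j$ minor. Each singular value therefore has integer order or vanishes identically. Let $K'$ be the order of $\operatorname{sv}_{n+1}$ for a given $\Pi$. Every $r\times r$ minor then vanishes to order at least $K'(r-n)$. Since $\Pi U$ has rank $r$, one of these minors is a polynomial in $\varepsilon$ of degree exactly $r$. Thus $K'(r-n)\le r$, which proves (i).

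For (ii), choose $r$ independent rows of $W$ and split them into $r-n$ groups, each of size at least $K$. Let $\Pi$ act as one cycle on each group and fix the other rows.

Consider a group of size $\ell$, with row matrix $W_c$. The corresponding block $Z$ of $I-\Pi^{-1}$ has rank $\ell-1$. Choose a nilpotent $\ell\times\ell$ matrix $N$ with the same kernel as $Z$. Then $Z=BN$ for an invertible $B$. Set $U=BW_c$ on this group, and set $U=0$ outside the groups. Then $U$ has rank $r$. Assign each of its rows to either $P$ or $R$ and take $Q=S=0$, so that $\mathsf S_\infty$ holds.

On the group, the update $\Pi(W+\varepsilon U)-W$ is a row permutation of $(Z+\varepsilon B)W_c$. We have $\det(Z+\varepsilon B)=\varepsilon^\ell\det B$, and the largest $\ell-1$ singular values of $Z+\varepsilon B$ stay bounded away from zero. Its smallest singular value is therefore $O(\varepsilon^\ell)$.

Delete that singular value in every group. This changes the update by $O(\varepsilon^K)$ and leaves rank at most $\sum(\ell-1)=n$. With the readouts permuted accordingly, the resulting parameter lies in the ball and has error $O(\varepsilon^K)$. □

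## 6 Limitations and conclusion

Theorem 1 excludes parallel input weights, which the GELU theorem of Anonymous (2027) largely permits. Some additional restriction is needed for general activations. For example, take $\sigma=\exp$, $w_1=w_2$ and $\beta_1\ne\beta_2$. If one task changes only $w_1$ and the other only $v_1$, the second neuron can absorb the readout change. The repair is then exact although $\mathsf S_\infty$ fails.

Theorems 2 and 8 constrain only the first-layer rank. Their examples are specially constructed, and they make no claim about typical trained networks or uniform constants. The dimensions $d,k$ in Theorem 2 grow with the width. Theorem 8 concerns bounded parameters. We leave open whether the logarithm of the largest finite order grows like $m$, like $m^2$, or at an intermediate rate.

Under Assumption 1, a non-affine analytic activation obeys the four-regime local classification exactly when it is not a polynomial. For polynomials, even an injective Jacobian and single-weight tasks permit every monotone integer profile from order two upward. For GELU, every finite order becomes possible when neurons can be permuted.

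## A Proof of the masking lemma

### A.1 Helper neurons

Add a weight coordinate $u$, and let $X$ denote the core coordinates together with $u$. Let $\zeta_*$ be the unit vector of $u$. We carry out the following construction separately for each of the $M$ functionals.

Write the functional as $\varphi=\sum_{j=1}^\kappa\alpha_j\delta_{\zeta_j}$ with all $\alpha_j\ne0$, where we append $\delta_{\zeta_*}-\delta_{\zeta_*}$ as the last two terms. Thus $3\le\kappa\le7$, and every $\zeta_j$ lies outside the affine hull of the core weights. Put

$$\omega(t)=\prod_{j=1}^\kappa(t-j),\qquad N=2\kappa D.$$

Let $X(t)$ be the polynomial curve of degree less than $\kappa$ with $X(j)=\zeta_j$. Introduce fresh coordinates $Y=(Y_0,\dots,Y_\kappa)$. Define the curve $c(t)$ by $X=X(t)$ and $Y_l=t^l\omega(t)$, with the fresh coordinates of the other functionals equal to zero. Every test restricts to a polynomial of degree at most $N$ on this curve.

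Choose a polynomial $\pi$ of degree $N+2-\kappa$ whose roots are real and simple and which satisfies

$$\pi(j)=\frac1{\alpha_j\omega'(j)},\qquad j=1,\dots,\kappa.$$

To obtain it, take the interpolant of these values of degree less than $\kappa$. Add a large multiple of a polynomial of degree $N+2-\kappa$ that is divisible by $\omega$ and has only simple real roots. Such roots persist under small perturbations, so the sum has the required properties.

The root set $T$ of $\pi$ avoids $1,\dots,\kappa$. If $\deg g\le N$, the residues of $g/(\omega\pi)$ sum to zero. Consequently

$$\sum_{j=1}^\kappa\alpha_jg(j)=\sum_{t\in T}\lambda_tg(t),\qquad\lambda_t=-\frac1{\omega(t)\pi'(t)}\ne0.$$

In particular, on all tests of the enlarged space,

$$\varphi=\sum_{t\in T}\lambda_t\delta_{c(t)}.\tag{6}$$

For each $t\in T$, add a *helper* neuron with input weight $c(t)$. Its readout is the unit vector of a new output used by no other neuron. There are $|T|\le14D$ helpers for this functional. The core weights, readouts and tasks are padded with zeros.

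### A.2 Tests that vanish on the helpers

**Extensions.** On the curve, the monomials of degree $e$ in $Y$ give $\omega^et^l$ for $0\le l\le e\kappa$. As $e$ runs from $1$ to $D$, these polynomials have every degree from $\kappa$ to $N$. They therefore span all multiples of $\omega$ of degree at most $N$.

That space has dimension $|T|-1$ and restricts injectively to $T$. With (6), this gives:

> **(H)** The value vectors on $c(T)$ of the tests $G(Y)$ with $G(0)=0$ form exactly the hyperplane $\lambda^\perp$.

Suppose a test $F(X)$ is annihilated by all $M$ functionals. By (6), its values on each set $c(T)$ lie in the corresponding hyperplane. Subtracting one test $G(Y)$ for each curve produces an *extension* $\widetilde F$. It vanishes at every helper and agrees with $F$ wherever all the $Y$ coordinates vanish.

**Quadrics.** Fix one curve. Define linear forms $A_0,\dots,A_\kappa$ in $Y$ by

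$$A_0(c(t))=\omega(t)^2,\qquad A_j(c(t))=\frac{\omega(t)^2}{t-j}\quad(j\ge1).$$

They form a basis, because $\omega$ and the polynomials $\omega/(t-j)$ form a basis in degree at most $\kappa$.

Let $\ell(X)$ be affine. If $j\ge1$, require also that $\ell(\zeta_j)=0$. Then $(A_j\ell)(c(t))$ is $\omega^2$ times a polynomial of degree less than $\kappa$. Hence there is a linear form $B(Y)$ such that

$$A_j(Y)\ell(X)-Y_0B(Y)\tag{7}$$

vanishes on the curve. This quadric also vanishes where $Y=0$. It therefore vanishes on the core space and at every base weight.

### A.3 Core neurons cannot use the new coordinates

**Claim.** *Suppose the core outputs of $J(\dot W,\dot V)$ equal a map $h$ whose value on a test depends only on its restriction to the core space. Then $\dot w_i$ lies in the core space for every core neuron $i$. Moreover, $J^{\mathcal F}$ sends the core part of $(\dot W,\dot V)$ to $h|_{\mathcal F}$.*

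Helpers have zero base readout in the core outputs. So for a test vanishing at all helpers, only core neurons contribute to those outputs in (4).

Fix a core neuron $i$, a curve and an index $j$. By affine independence and the position of $\zeta_j$, we can choose $\ell$ in (7) equal to one at $w_i$ and zero at the other core weights. Testing gives $v_iA_j(\dot w_i)=0$. Thus all $Y$ coordinates of $\dot w_i$ vanish.

Next let $\ell$ be an affine function of the core coordinates with the same values at the core weights. Every functional annihilates $u\ell$, because the original points have $u=0$ and the appended terms cancel. The extension of $u\ell$ vanishes on the core space, and testing it gives $v_i\,u(\dot w_i)=0$.

Finally, testing the extensions of all $F\in\mathcal F$ gives the asserted equation for $J^{\mathcal F}$. This proves the claim.

### A.4 Injectivity

Suppose $J(\dot W,\dot V)=0$. The claim and the injectivity of $J^{\mathcal F}$ give $\dot w_i=0$ for all core neurons.

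**Helpers cannot leave their curves.** Consider the helper at $c(t_0)$, with variation $\dot w$. Its private output shows that $\nabla F(c(t_0))^\top\dot w=0$ for every test $F$ that vanishes at all base weights. Such tests include:

- the quadrics (7);
- the minors $Y_0Y_{l+1}-Y_1Y_l$ for $l<\kappa$;
- the products of $Y_0$ with the fresh coordinates of other curves.

All of these vanish on the whole curve, so $c'(t_0)$ satisfies the same linear equations.

We have $Y_0=\omega(t_0)\neq0$ at the helper, and $Y_1/Y_0=t$ along the curve. Subtract a multiple of $c'(t_0)$ from $\dot w$ to obtain a vector $e$ along which $Y_1/Y_0$ has zero derivative. The minors give $Y(e)=\gamma\,Y(c(t_0))$ for some scalar $\gamma$.

The quadric $A_0-Y_0^2$ is an instance of (7). It gives $-\gamma\,\omega(t_0)^2=0$, so $Y(e)=0$. The other quadrics (7) with $j=0$ then give $X(e)=0$. The products with other fresh coordinates eliminate the remaining entries of $e$. Hence $\dot w$ is a multiple of $c'(t_0)$.

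**Helpers cannot slide.** The extension $\widetilde u$ vanishes at every base weight. On the curve it has degree at most $N$. It vanishes on $T$ and at $1,\dots,\kappa-2$, and it equals one at $\kappa$. These are $N$ distinct zeros of a nonzero polynomial, so all of them are simple. Its derivative at $t_0$ is therefore nonzero, which forces $\dot w=0$.

**Readouts are determined.** We now have $\dot W=0$. Each row of $\dot V$ is thus a linear relation among the evaluations at the base weights. Testing extensions of $F\in\mathcal F$ shows that its core coefficients vanish, by injectivity of $J^{\mathcal F}$.

By (H), its coefficients on each curve form a multiple of $\lambda$. Equation (6) turns the relation into one among $\varphi_1,\dots,\varphi_M$. These are independent, so $\dot V=0$.

### A.5 Lifting the path

Let $\rho_\varepsilon$ be the core residual, viewed as a linear map on core tests. It is $O(\varepsilon)$. Choose a linear projection $\Pi_{\mathcal F}$ from the core tests onto $\mathcal F$. The map $\rho_\varepsilon-\rho_\varepsilon\Pi_{\mathcal F}$ vanishes on $\mathcal F$, so it equals $\sum_lb_l(\varepsilon)\varphi_l$ for core output vectors $b_l(\varepsilon)=O(\varepsilon)$.

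By (6), an $O(\varepsilon)$ change in the helper readouts cancels this part exactly. No helper input weight moves. The remaining residual is

$$F\longmapsto\rho_\varepsilon\Pi_{\mathcal F}(F|_{\rm core}).$$

This proves (a). In case (b), its leading coefficient is $h(F)=\Lambda\Pi_{\mathcal F}(F|_{\rm core})$. If $h$ were in the range of $J$, the claim in A.3 would put $\Lambda$ in the range of $J^{\mathcal F}$. This proves (b) and completes the proof of Lemma 6. □

## B Proof of the integrality and size of the orders

We prove Proposition 3.

**Reducing the dimension.** Let $\Pi_{\rm in}$ be the orthogonal projection onto the span of all $w_i,p_i,r_i$. Let $\Pi_{\rm out}$ be the orthogonal projection onto the span of all $v_i,q_i,s_i$. Replacing $(W',V')$ by $(W'\Pi_{\rm in},\Pi_{\rm out}V')$ preserves feasibility. It changes the residual $\rho(x)$ to $\Pi_{\rm out}\rho(\Pi_{\rm in}x)$, and this operation is bounded on polynomials of degree at most $D$. We may therefore assume $d,k\le3m$. The number of parameters is then $p\le6m^2$.

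**An algebraic path of optimal order.** Choose a linear map $\Psi$ from the finite-dimensional function space to $\mathbb R^p$ such that $\Psi J$ is invertible. The implicit function theorem gives an analytic path $\theta_\varepsilon$ through $\theta_0$ satisfying

$$\Psi(f_\theta-g_\varepsilon)=0.\tag{8}$$

The map $\theta\mapsto\Psi f_\theta$ is bi-Lipschitz near $\theta_0$. Hence every $\theta'$ in a small ball satisfies $\|\theta'-\theta_\varepsilon\|=O(\|f_{\theta'}-g_\varepsilon\|)$. Taking $\theta'$ to be a minimizer shows that the residual of $\theta_\varepsilon$ is $O(E_{\rm full})$. By (1),

$$E_n\asymp\|f_{\theta_\varepsilon}-g_\varepsilon\|+\operatorname{sv}_{n+1}(W_\varepsilon-W).$$

Both terms have positive integer order or vanish identically. For the singular value, this follows from the comparison with minors in Section 5. The orders are nondecreasing because the feasible sets are nested, and they are constant for $n\ge m$. For $n\ge\operatorname{rank}(P+R)$, the direct sum is feasible and has error $O(\varepsilon^2)$.

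**Bounding finite orders.** We use two forms of Bézout's theorem (Fulton, 1998, Chapter 8).

1. Every irreducible component of the complex zero set of $p$ polynomials of degree at most $D+1$ has degree at most $(D+1)^p$.
2. If a polynomial of degree $e$ does not vanish identically on an irreducible curve of degree $\Delta$, it vanishes to order at most $e\Delta$ at any smooth point.

System (8) consists of $p$ equations of degree at most $D+1$ in $(\theta,\varepsilon)$. Near $(\theta_0,0)$, its complex zero set is a smooth curve with local coordinate $\varepsilon$. The coefficients of $f_\theta-g_\varepsilon$ have degree at most $D+1$, and the minors of the first-layer update have degree at most $m$.

If $E_n$ has finite order, then either a residual coefficient or an $(n+1)\times(n+1)$ minor is not identically zero on this curve. The order of $E_n$ is at most the order of that polynomial along the path, and hence at most $(m+D)(D+1)^{6m^2}$. □
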